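# A Poincaré–Bendixson theorem for quasimonotone operators in every finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki and Kuroiwa proved that the Q-subdifferential of a continuous quasiconvex function with a differentiable generator is quasimonotone. We study what quasimonotonicity alone implies for the inclusion $-\dot x\in T(x)$, without continuity, maximality or the existence of a zero. In a Hilbert space, every relatively compact trajectory is asymptotically almost periodic after a change of time. In $\mathbb R^n$, the limit set of a bounded trajectory is a point or a topological torus of dimension at most $\max\{1,n-2\}$. In the plane, the nontrivial limit sets of bounded trajectories are exactly the curves of constant width. Apart from the dimension bound and the planar classification, we prove the same results for the projection method with square summable steps.

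*Keywords:* quasimonotone operator, Q-subdifferential, limit set, almost periodic motion, constant width

## 1. Introduction

In convex analysis, monotonicity governs the behavior of descent trajectories. A maximal monotone operator generates a semigroup of nonexpansive maps [3], and by a theorem of Dafermos and Slemrod [5] every relatively compact trajectory approaches an almost periodic one. In $\mathbb R^n$, the limiting motion is a rigid rotation.

In quasiconvex analysis, the corresponding results use additional structure. Bounded steepest descent curves of quasiconvex functions on $\mathbb R^n$ have finite length [7, 12]. However, the operators that admit a quasiconvex potential are exactly the cyclically quasimonotone ones, as De Pascale and Pegon [8] recently proved. Without a potential, convergence theorems usually assume a Minty solution, whose distance to a trajectory is non-increasing; see [6] for results on algorithms.

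In [15], Suzuki and Kuroiwa showed that their Q-subdifferential is quasimonotone, as a counterpart of the maximal monotonicity of the convex subdifferential. For a general differentiable generator, this operator may have empty values, and its graph need not be closed. This raises the question of how much of the monotone theory follows from quasimonotonicity alone.

In this paper, we show that the almost periodicity theorem of Dafermos and Slemrod holds, up to a change of time, for relatively compact trajectories of every quasimonotone operator (Theorem 3). In $\mathbb R^n$, the limit set of a bounded trajectory is a torus (Theorem 4). For $n\le3$ it is a point or a closed curve, even if it contains equilibria (Theorem 5). The limiting motion need not be rigid: all curves of constant width occur in the plane, and non-rigid motions on tori of dimension $\lfloor n/2\rfloor$ occur for $n\ge4$.

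The closest geometric result known to us is Carrière's theorem [4] that orbit closures of smooth Riemannian flows on closed manifolds are tori; see [1] for equicontinuous foliated spaces. We follow its plan of proving that a holonomy group is abelian. In our setting, neither a manifold nor a flow is given, and distances are controlled only forward in time.

Section 2 contains preliminaries. In Sections 3 to 5, we compare tails of a trajectory, construct a semiflow on the limit set, and study its returns. Sections 6 and 7 contain the main theorems, and Section 8 gives the non-rigid tori.

## 2. Preliminaries

Let $X$ be a real Hilbert space with norm $|\cdot|$ and open balls $B(y,r)$, and let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$. For a closed convex set $A$, we write $P_A$ for the metric projection and $N_A$ for the normal cone. Throughout, $T:X\to2^X$ is *quasimonotone*, that is,
$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\le0\qquad(x^*\in T(x),\ y^*\in T(y)).\tag{1}$$
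Nothing else is assumed about $T$.

**Definition 1.** A *trajectory* of $T$ is a locally absolutely continuous curve $x:[0,\infty)\to X$ with $-\dot x(t)\in T(x(t))$ for almost all $t$. A *projection sequence* of $T$ is a sequence in a closed convex set $A$ such that
$$x_{k+1}=P_A(x_k-\lambda_kx_k^*),\quad x_k^*\in T(x_k),\quad\lambda_k\ge0,\quad\sum_k\lambda_k^2|x_k^*|^2<\infty.$$
We identify it with the piecewise linear curve satisfying $x(k)=x_k$. The *limit set* of a curve is the set of its cluster points as $t\to\infty$.

**Remark 1.** Let $f=\sup_ik_i(\langle w_i,\cdot\rangle)$, where each $k_i$ is differentiable and non-decreasing. The Q-subdifferential $\partial_Gf(x)$ for the generator $G=\{(k_i,w_i)\}$ is the closed convex hull of the vectors $k_i'(\langle w_i,x\rangle)w_i$ with $i$ active at $x$. The proof of [15, Theorem 3] shows that $\langle x^*,y-x\rangle>0$ implies $f(y)>f(x)$ for $x^*\in\partial_Gf(x)$.

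Now suppose that, for each $x\in A$, a function $f_x$ has such a generator $G_x$, with $f_x(x)=0$ and $\min\{f_x(y),f_y(x)\}\le0$ on $A$. Then $x\mapsto\partial_{G_x}f_x(x)+N_A(x)$ satisfies (1). Thus our results apply to these equilibrium problems, however the generators depend on $x$.

A *local group* is a Hausdorff space with a unit and with continuous product and inversion, defined on open sets, which satisfy the group laws where defined; see [9]. We use the following two results.

**Theorem 1.** [9] *Every locally compact local group is locally isomorphic to a Hausdorff topological group.*

**Theorem 2.** (Pontryagin; see [11, Chapter 8]) *A compact, connected, locally connected, metrizable abelian group is a product of at most countably many circles.*

A *time change* is an increasing homeomorphism of $[0,\infty)$. For bounded continuous curves $\xi,\eta:[0,\infty)\to X$, the *tail* $\xi^t$ is $\xi(t+\cdot)$, and the Fréchet pseudometric is
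$$F(\xi,\eta)=\inf_h\sup_{t\ge0}|\xi(t)-\eta(h(t))|,$$
where $h$ runs over all time changes.

In the lemmas below, $x$ is a trajectory or a projection sequence with relatively compact range, $\Omega$ is its limit set, and $d=\operatorname{diam}\Omega>0$. We parametrize a trajectory by $t+\int_0^t|\dot x|$. It is then 1-Lipschitz, and for all $t,s$ outside a fixed null set,
$$\min\{\langle\dot x(t),x(t)-x(s)\rangle,\langle\dot x(s),x(s)-x(t)\rangle\}\le0.\tag{2}$$

## 3. Comparison of tails

For a monotone operator, two points moving simultaneously do not separate. Condition (1) says that at least one of them can move without increasing their distance. In this section, we turn this observation into an estimate.

**Lemma 1.** *There is a function $\varepsilon(t)$, tending to $0$ as $t\to\infty$, such that*
$$F(x^t,x^s)\le|x(t)-x(s)|+\varepsilon(t)$$
*whenever $s\ge t$ and $|x(t)-x(s)|<d/3$.*

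**proof.** Since $x$ is bounded, it suffices to consider large $t$.

Let $x$ be a trajectory, $D(p,q)=\frac12|x(p)-x(q)|^2$, and $\delta>0$. For every $(p,q)$, at least one of
$$D(p+u,q)-\delta u,\qquad D(p,q+u)-\delta u$$
is non-increasing for small $u\ge0$. Otherwise there would be $p'\in(p,p+\delta)$ and $q'\in(q,q+\delta)$, outside the null set, with
$$\langle\dot x(p'),x(p')-x(q)\rangle>\delta,\qquad\langle\dot x(q'),x(q')-x(p)\rangle>\delta.$$
This contradicts (2) at $(p',q')$.

Consider non-decreasing functions $\alpha,\beta$ on an initial interval of $[0,\infty)$ such that $\alpha(0)=t$, $\beta(0)=s$, $\alpha(u)+\beta(u)=t+s+u$, and $D(\alpha(u),\beta(u))-\delta u$ is non-increasing. They are 1-Lipschitz, and by the preceding paragraph a maximal such pair is defined on $[0,\infty)$. Letting $\delta\to0$ and using the Arzelà–Ascoli theorem, we obtain a pair with $|x(\alpha)-x(\beta)|\le|x(t)-x(s)|$.

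Let $x$ be a projection sequence, and put $\delta_k=\lambda_k|x_k^*|$, so that $|x_{k+1}-x_k|\le\delta_k$. If $\langle x_k^*,x_l-x_k\rangle\le0$, then
$$|x_{k+1}-x_l|^2\le|x_k-x_l|^2+\delta_k^2.$$
By (1), one of the two indices can always be advanced in this way. Starting from $(\lceil t\rceil,\lceil s\rceil)$, the total increase of the squared distance is at most $2\sum_{k\ge t}\delta_k^2$.

In both cases, we obtain continuous non-decreasing $\alpha,\beta$, starting at $t,s$, with $\alpha+\beta\to\infty$ and
$$|x(\alpha)-x(\beta)|\le|x(t)-x(s)|+\varepsilon(t)<d/2.$$
If one of them were bounded, $\Omega$ would lie in a ball of radius less than $d/2$. Hence both are unbounded. Adding a small multiple of $\arctan u$ makes them strictly increasing, with an arbitrarily small error. ∎

## 4. A semiflow on the limit set

The operator $T$ may be empty or zero on $\Omega$, so it does not define a motion there. In this section, we construct one. The clock below follows Whitney's idea for parametrizing families of curves [17].

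**Lemma 2.** *There is a continuous semiflow $(\phi_u)_{u\ge0}$ on $\Omega$ such that every orbit $\phi_\cdot y$ has limit set $\Omega$, and*
$$F(\phi_\cdot y,\phi_\cdot z)\le|y-z|,\qquad F(x^t,\phi_\cdot z)\le|x(t)-z|+\varepsilon(t),\tag{3}$$
*provided that $|y-z|<d/3$ and $|x(t)-z|<d/3$, respectively.*

**proof.** *Step 1: limit curves.* Let $\mathcal R$ be the set of continuous curves $\xi$ such that $F(x^{t_k},\xi)\to0$ for some $t_k\to\infty$. Each such curve lies in $\Omega$ and has limit set $\Omega$. The set $\mathcal R$ is stable under time changes and under taking tails.

Given $y\in\Omega$, choose $t_k\to\infty$ with $\sum_k(|x(t_k)-y|+\varepsilon(t_k))<\infty$. By Lemma 1, successive time changes make the tails $x^{t_k}$ uniformly Cauchy. Hence some $\xi\in\mathcal R$ starts at $y$. Lemma 1 also gives
$$F(\xi,\eta)\le|\xi(0)-\eta(0)|,\qquad F(x^t,\eta)\le|x(t)-\eta(0)|+\varepsilon(t)\tag{4}$$
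for $\xi,\eta\in\mathcal R$, when the initial distance is less than $d/3$.

*Step 2: there are no small loops.* Suppose that $\xi\in\mathcal R$, $\xi(0)=\xi(p)$, and $\Lambda=\xi([0,p])$ has diameter $\delta>0$. We show that $\Lambda=\Omega$.

Fix $M>0$. By uniform continuity, there is $N$ such that $[0,M]$ does not contain $N$ non-overlapping intervals whose images have diameter at least $\delta/2$. Let $0<\epsilon<\delta/(4N)$. By (4), there is an increasing homeomorphism $h:[0,\infty)\to[p,\infty)$ with $|\xi\circ h-\xi|\le\epsilon$. The intervals $h^j([0,p])$, $0\le j<N$, are consecutive. Their images have diameter at least $\delta/2$ and lie within $N\epsilon$ of $\Lambda$. These intervals therefore cover $[0,M]$. Letting $\epsilon\to0$ and then $M\to\infty$ proves the claim.

*Step 3: local clocks.* Cover $\Omega$ by finitely many open balls $B_j$ of radius $d/4$, and let $(q_i)_{i\ge1}$ be dense in $\Omega$. For $\xi\in\mathcal R$, put
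$$I_j(\xi,q)=\inf_{t\ge0}\Big\{|\xi(t)-q|+\max_{s\le t}\operatorname{dist}(\xi(s),B_j)\Big\},\qquad u_j(\xi(0))=\sum_i2^{-i}I_j(\xi,q_i).$$
Since $I_j$ is 2-Lipschitz in $\xi$ with respect to $F$, (4) shows that $u_j$ is well defined and continuous on $\Omega$.

If $\xi([s,s'])\subset B_j$, then $I_j(\xi^s,q)\le I_j(\xi^{s'},q)$ for all $q$. Suppose in addition that $\xi(s)\ne\xi(s')$, and take $q=\xi(s)$. The left side is zero. If the right side were zero, the infimum would be attained, because $\xi^{s'}$ eventually leaves $\operatorname{cl}B_j$. This would give a nonconstant loop in $\operatorname{cl}B_j$, contrary to Step 2. By continuity in $q$, we conclude that $u_j(\xi(s))<u_j(\xi(s'))$.

*Step 4: a global clock.* Take a continuous partition of unity $(\psi_j)$ on $\Omega$ with $\operatorname{supp}\psi_j\subset B_j$, and define
$$\ell_\xi(t)=\sum_j\int_0^t\psi_j(\xi)\,d(u_j\circ\xi).$$
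Each integrator is locally non-decreasing near the support of its integrand. Thus $\ell_\xi$ is continuous and non-decreasing, and it is constant on an interval exactly when $\xi$ is. If $\xi_k\to\xi$ uniformly in $\mathcal R$, then $\ell_{\xi_k}\to\ell_\xi$ locally uniformly, by convergence of Stieltjes integrals with monotone integrators.

Moreover, $\ell_\xi$ is unbounded. Indeed, by (4), suitable time changes of tails $\xi^{t_k}$, $t_k\to\infty$, converge uniformly to some $\eta\in\mathcal R$. Hence
$$\liminf_k\big(\ell_\xi(\infty)-\ell_\xi(t_k)\big)\ge\ell_\eta(\infty)>0.$$

We can therefore write $\xi=\hat\xi\circ\ell_\xi$ with $\hat\xi$ continuous on $[0,\infty)$. The curve $\hat\xi$ is unaffected by time changes of $\xi$, and uniform convergence $\xi_k\to\xi$ implies locally uniform convergence $\hat\xi_k\to\hat\xi$. By (4), $\hat\xi$ depends only on $\xi(0)$, and does so continuously. Put $\phi_u(\xi(0))=\hat\xi(u)$. Additivity of the integral gives the semigroup law.

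Finally, $\hat\xi$ is uniformly continuous since $\Omega$ is compact. The time changes $\ell_\xi+\epsilon\arctan$ then show that $F(\xi,\hat\xi)=0$, so (3) follows from (4). ∎

The set $\phi_u(\Omega)$ is closed and dense, so each $\phi_u$ is onto. We fix a complete orbit $\gamma:\mathbb R\to\Omega$, so that $\gamma(t+u)=\phi_u\gamma(t)$ for $u\geq 0$. By compactness, for each $\epsilon>0$ all sufficiently long orbit segments are $\epsilon$-dense in $\Omega$. We call this property *uniform recurrence*.

## 5. Returns of an orbit

For an isometric flow, close returns can be composed and inverted. In this section, we establish the same for $\phi$, and we show that small returns commute. We assume throughout the section that $\phi$ has no periodic orbit.

Put $\kappa=\min\{|\phi_uy-y|:y\in\Omega,\ 1\le u\le4\}$, so that $0<\kappa\le d$. Then
$$|\gamma(s)-\gamma(s')|<\kappa\quad\Longrightarrow\quad|s-s'|<1\ \text{ or }\ |s-s'|>4.\tag{5}$$
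Choose $0<r_0<\kappa/3$ such that $|y-z|<r_0$ implies $|\phi_uy-\phi_uz|<\kappa/2$ for $0\le u\le1$.

A *matching* on an interval $J$ is a continuous strictly increasing function $h:J\to\mathbb R$ with
$$e(h):=\sup_J|\gamma\circ h-\gamma|<r_0.$$
Its inverse is also a matching. By (5) and continuity, two matchings on $J$ satisfy one of the following on all of $J$:
$$|h-h'|<1,\qquad h-h'>4,\qquad h'-h>4.\tag{6}$$
For $0\le u\le1$, we have $|\gamma(h(t+u))-\gamma(h(t)+u)|<\kappa$. The same argument gives $|h(t+u)-h(t)-u|<1$, and hence
$$|t-t'|\le1\quad\Longrightarrow\quad|h(t)-h(t')|<2.\tag{7}$$

Estimate (3) gives matchings only in forward time. The next lemma removes this restriction by a counting argument.

**Lemma 3.** *If $|\gamma(s)-\gamma(t)|<r<r_0$, then there is an increasing homeomorphism $h$ of $\mathbb R$ with $e(h)<r$ and $|h(t)-s|<1$.*

**proof.** Let $0<\rho<r_0$. By (5), the times at which $\gamma$ lies in a given ball of radius $\rho$ split into classes under the relation $|p-p'|<1$. We call these classes *visits*. Times in different visits are more than 4 apart. Let $N(t',\rho)$ be the upper density of the visits to $B(\gamma(t'),\rho)$, that is, the upper limit of $1/M$ times the number of visits meeting $[0,M]$.

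Let $t'<t''$. In each visit to $B(\gamma(t'),\rho)$, choose a time $p$. By (3), there is a matching $h_p$ on $[t',\infty)$ with $h_p(t')=p$ and $e(h_p)<\rho$. Call the visit to $B(\gamma(t''),\rho)$ containing $h_p(t'')$ the *successor* of the original visit. Different visits have different successors by (6), and (7) gives
$$0\le h_p(t'')-p\le L:=2(t''-t')+2.$$
So the successors have upper density $N(t',\rho)$, and $N(\cdot,\rho)$ is non-decreasing.

If $\rho<\rho'<r_0$, then any ball $B(\gamma(t''),\rho')$ contains $B(\gamma(q),\rho)$ for arbitrarily large $q$. Hence $\sup N(\cdot,\rho)\le\inf N(\cdot,\rho')$. It follows that $N(\cdot,\rho)$ is constant for all but countably many $\rho$. Fix such a $\rho$, and $\epsilon>0$, with
$$|\gamma(s)-\gamma(t)|+\epsilon<\rho<r-\epsilon.$$

Take $t''=t$ and any $t'<t$. By uniform recurrence and continuity of $\phi$, the times $q$ satisfying
$$|\gamma(q+u)-\gamma(s+u)|<\epsilon\qquad(-L-1\le u\le1)$$
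have bounded gaps. They belong to a family of visits to $B(\gamma(t),\rho)$ of positive lower density. Since $N(t',\rho)=N(t,\rho)$, one of these visits is a successor. Thus $|h_p(t)-q|<1$ for some $p$ and some such $q$.

The function $h=h_p-q+s$ is then a matching on $[t',t]$ with $e(h)<\rho+\epsilon$ and $|h(t)-s|<1$. By (3), it extends to $[t',\infty)$ with the same bound.

Write its graph as $(\alpha(u),\beta(u))$ with $\alpha(u)+\beta(u)=u$, and let $t'\to-\infty$. A subsequence of these 1-Lipschitz pairs converges locally uniformly on $\mathbb R$. The limit satisfies $|\gamma(\alpha)-\gamma(\beta)|\le\rho+\epsilon$ and passes through a point $(t,s')$ with $|s'-s|\le1$. Both $\alpha$ and $\beta$ are onto, by (7) for the matchings and their inverses. Adding a small multiple of $\arctan(u-t-s')$ to both gives the graph of a homeomorphism $h$ with $e(h)<r$ and $h(t)=s'$. Finally, $|s'-s|<1$ by (5). ∎

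Consider the increasing homeomorphisms $h$ of $\mathbb R$ with $e(h)<r_0$, and identify $h$ and $h'$ when $|h-h'|<1$. Let $P$ be the set of classes, and let $1$ be the class of the identity. By (6), $P$ is totally ordered, and its order intervals are finite. The *size* of $g\in P$ is $\|g\|=\inf_{h\in g}e(h)$.

By (6) and (7), inversion is well defined on $P$. So is the product $gg'$ when $\|g\|+\|g'\|<r_0$: we compose representatives with $e(h)+e(h')<r_0$, and two such compositions differ by less than 3. We have
$$\|g^{-1}\|=\|g\|,\qquad\|gg'\|\le\|g\|+\|g'\|.$$
The group laws hold for words whose letters have total size less than $r_0$. Multiplication on either side preserves strict order; for left multiplication, strictness follows by applying (7) to the inverse.

Suppose that $|\gamma(s)-\gamma(t)|<r_0$. By Lemma 3, (5) and (6), there is a unique class $[s,t]\in P$ whose representatives satisfy $|h(t)-s|<1$. It is locally constant in $s$, and
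$$\|[s,t]\|\le|\gamma(s)-\gamma(t)|,\qquad[s,t]^{-1}=[t,s],\qquad[s,t][t,p]=[s,p].\tag{8}$$
The last identity holds if $|\gamma(s)-\gamma(t)|+|\gamma(t)-\gamma(p)|<r_0$.

For $g\in P$, choose representatives $h_k$ with $e(h_k)\to\|g\|$ and with $h_k(0)$ convergent, say to $s_g$. Then $g=[s_g,0]$. Put $v(g)=\gamma(s_g)-\gamma(0)$. By (8),
$$|v(g)|=\|g\|,\qquad\|gg'^{-1}\|\le|v(g)-v(g')|\quad(\|g\|,\|g'\|<r_0/2).\tag{9}$$
As there is no periodic orbit, $\|g\|=0$ implies $s_g=0$ and $g=1$. By recurrence, there are elements $g>1$ of arbitrarily small size.

**Lemma 4.** *There is $0<r_1\le r_0/8$ such that elements of size less than $r_1$ commute. Moreover, there are $0<r_2\le r_1$, a Hausdorff abelian topological group $H$, and an injective map $\iota:\{g:\|g\|<r_2\}\to H$ such that $\iota(g)\to0$ as $\|g\|\to0$, and*
$$\iota(gg')=\iota(g)+\iota(g')\qquad(\|g\|+\|g'\|<r_2).$$

**proof.** Put $r=r_0/8$. We first show that each $b$ with $\|b\|<2r$ commutes with all sufficiently small $g$. We may assume $b>1$. List the elements of $(1,b]$ of size less than $2r$ as $b_1<\dots<b_m=b$. For small $g$, the elements $gb_ig^{-1}$ also have size less than $2r$, exceed $1$, and increase with $i$. Hence $gbg^{-1}\ge b$. The same holds for $g^{-1}$, so $gb=bg$.

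By (9) and compactness of $\Omega$, there is a finite set $Z$ of elements of size less than $2r$ such that every element of size less than $2r$ equals $cb$, with $b\in Z$ and $\|c\|<r$. Choose $r_1\le r$ so that elements of size less than $r_1$ commute with all members of $Z$.

Let $g>1$ with $\|g\|<r_1$, and put $E=\{cgc^{-1}:\|c\|<r\}$. If $\|f\|,\|c\|<r$, write $fc=c'b$ as above. Then
$$f(cgc^{-1})f^{-1}=c'bgb^{-1}c'^{-1}=c'gc'^{-1}\in E.$$
The same applies to $f^{-1}$, so conjugation by $f$ is an order automorphism of $E$. The set $E$ is well ordered, since its elements exceed $1$ and order intervals are finite. This automorphism is therefore the identity, and $fg=gf$. Taking inverses covers the case $g<1$.

Give $\{g:\|g\|<r_1\}$ the metric $\|gg'^{-1}\|$. Its completion is compact by (9). By commutativity, inversion is an isometry and the product is Lipschitz near $1$. Both operations extend continuously, so an open neighborhood of $1$ in the completion is a locally compact commutative local group. Apply Theorem 1, and let $H$ be the subgroup generated by a sufficiently small neighborhood of the unit. ∎

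## 6. Asymptotic almost periodicity

In the monotone case, all trajectories share one clock. In this section, we recover a common clock on $\Omega$ from a map to the circle. The idea comes from the cross-section constructions of Schwartzman [14] and Tischler [16].

**Lemma 5.** *There are a continuous map $\theta:\Omega\to\mathbb T^1$ and $L>0$ such that a lift of $\theta$ increases by at least $1$ along every orbit segment of duration $L$.*

**proof.** If there is a periodic orbit, it equals $\Omega$, and we take its phase for $\theta$. Otherwise, we use the notation of Section 5.

Put $\epsilon=r_2/8$. Choose $t_1,\dots,t_N$ such that the sets $U_j=\Omega\cap B(\gamma(t_j),\epsilon)$ cover $\Omega$. Take a subordinate partition of unity $(\psi_j)$, and put $V_j=\Omega\cap B(\gamma(t_j),2\epsilon)$. Define
$$c_{ij}=\iota([t_i,t_j])\ \text{ if }V_i\cap V_j\ne\emptyset,\qquad b_j(t)=\iota([t,t_j])\ \text{ if }\gamma(t)\in V_j.$$
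Each $b_j$ is locally constant, and (8) gives $b_j=b_i+c_{ij}$ where both are defined.

Let $\Gamma\subset H$ be the group generated by the $c_{ij}$. The class of $b_j(t)$ modulo $\Gamma$ is independent of $j$, locally constant in $t$, and zero at $t_1$. Thus all $b_j(t)$ belong to $\Gamma$. As $\Gamma$ is finitely generated and abelian, there is a homomorphism $\lambda:\Gamma\to\mathbb Z^l$ with finite kernel. The function
$$w(t)=\sum_j\psi_j(\gamma(t))\lambda(b_j(t))\in\mathbb R^l$$
is continuous, and for $\gamma(t)\in V_i$,
$$w(t)=\lambda(b_i(t))+\sum_j\psi_j(\gamma(t))\lambda(c_{ij}).\tag{10}$$
Since $\gamma$ is dense, the functions $\sum_j\psi_j\lambda(c_{ij})$ on the sets $V_i$ agree modulo $\mathbb Z^l$. They define a continuous map $\vartheta:\Omega\to\mathbb T^l$, and $w$ is a lift of $\vartheta\circ\gamma$. In particular, $w$ is uniformly continuous.

Let $g>1$ have a representative $h$ with $e(h)<\epsilon$. If $\gamma(t)\in U_i$, then $\gamma(h(t))\in V_i$ and $b_i(h(t))=\iota(g)+b_i(t)$. Hence $\iota(g)\in\Gamma$. Choose $g$ and $h$ with $e(h)$ so small that the nonzero element $\iota(g)$ lies outside the finite kernel of $\lambda$ and, by (10),
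$$|w(h(t))-w(t)-\lambda(\iota(g))|\le\tfrac12\qquad(t\in\mathbb R).$$
Then some coordinate of $w$ or $-w$ increases by at least $1/2$ from $t$ to $h(t)$, for every $t$. Let $\theta$ be the corresponding coordinate of $\pm\vartheta$.

It remains to bound $h(t)-t$. Each visit to $B(\gamma(t),r_0/2)$ at a time $s\in[t,h(t)]$ gives an element $[s,t]$ of the finite order interval from $1$ to $g$. Different visits give different elements. By uniform recurrence, $4<h(t)-t\le L_1$ for a constant $L_1$.

Iterating $h$, the lift of $\theta\circ\gamma$ increases by at least $L/(2L_1)-C$ on any interval of length $L$, where $C$ is a constant. For large $L$ this is at least $1$. Density of $\gamma$ extends the estimate to all orbits. ∎

We can now prove the extension of the theorem of Dafermos and Slemrod.

**Theorem 3.** *Let $T$ be a quasimonotone operator on a real Hilbert space, and let $x$ be a trajectory or a projection sequence with relatively compact range and limit set $\Omega$. Then there are a compact connected metrizable abelian group $K$, a continuous homomorphism $a:\mathbb R\to K$ with dense range, a homeomorphism $\Phi:K\to\Omega$, and a time change $\tau$ such that*
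$$|x(t)-\Phi(a(\tau(t)))|\to0\qquad(t\to\infty).$$

**proof.** If $x$ converges, take the trivial group. Otherwise, take $\theta$ and $L$ from Lemma 5. Let $W(y,u)$ be the increment of a lift of $\theta$ along the orbit from $y$ to $\phi_uy$, and put
$$\Theta(y)=\theta(y)+\frac1L\int_0^LW(y,u)\,du\pmod1.$$
Its derivative along the orbit at $y$ is $W(y,L)/L\ge1/L$. Reparametrizing the orbits therefore gives a continuous semiflow $S$ on $\Omega$ with $\Theta(S_ty)=\Theta(y)+t$. Estimate (3) also holds for $S$.

Extend $\Theta$ continuously to a neighborhood of $\Omega$. By compactness, there is $\mu(\delta)\to0$ as $\delta\to0$ such that $\operatorname{dist}(\Theta(y),\Theta(z))\le\mu(\delta)$ for $z\in\Omega$ and $|y-z|\le\delta$. Suppose that a curve $\xi$ and a time change $h$ satisfy $|\xi(t)-S_{h(t)}z|\le\delta$ for all $t$, where $\delta$ is small. If $\sigma$ is a lift of $\Theta\circ\xi$, then the continuous function $\sigma-h$ stays within $\mu(\delta)$ of $\Theta(z)+\mathbb Z$. Hence
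$$|h(t)-(\sigma(t)-\sigma(0))|\le2\mu(\delta).\tag{11}$$

For $\xi=S_\cdot y$, we have $\sigma(t)-\sigma(0)=t$. So (3) and (11) show that $(S_t)_{t\ge0}$ is equicontinuous. Consequently, $\varrho(y,z)=\sup_{t\ge0}|S_ty-S_tz|$ is a compatible metric on $\Omega$. Each $S_t$ is a surjective nonexpansive map of the compact space $(\Omega,\varrho)$, and hence an isometry.

Put $a(t)=S_t$ for $t\in\mathbb R$, and let $K$ be the closure of $a(\mathbb R)$ in the compact isometry group. This group is connected and abelian. It acts transitively because orbits are dense, and a faithful transitive action of an abelian group is free. Thus evaluation at any $z\in\Omega$ is a homeomorphism $K\to\Omega$.

Now let $\sigma$ be a lift of $\Theta\circ x$ on some interval $[t_0,\infty)$. Choose $t_k\to\infty$, and let $y_k\in\Omega$ be nearest to $x(t_k)$. By (3) and (11), the points $z_k=S_{-\sigma(t_k)}y_k$ satisfy
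$$\sup_{t\ge t_k}|x(t)-S_{\sigma(t)}z_k|\to0.$$
For a cluster point $z$ of $(z_k)$, it follows that $|x(t)-S_{\sigma(t)}z|\to0$.

By (11), on $[t_k,\infty)$ the function $\sigma$ is within $o(1)$ of an increasing unbounded function, as $k\to\infty$. Hence $\max_{[t_0,t]}\sigma-e^{-t}$ is strictly increasing and differs from $\sigma(t)$ by a quantity tending to zero. After adding a constant, it extends to a time change $\tau$. We absorb this constant into $z$, and let $\Phi$ be evaluation at $z$. ∎

**Remark 2.** The time change cannot be omitted, because multiplying $T$ by an arbitrary nonnegative function preserves (1). In infinite dimensions, $K$ need not be a torus: the curve $(2^{-j}e^{it/2^j})_{j\ge1}$ in $\ell^2$ is a trajectory of a skew-adjoint operator, and its limit set is a solenoid.

## 7. Limit sets in finite dimensions

Solenoids also occur as limit sets of general flows in $\mathbb R^3$. In this section, we show that quasimonotonicity excludes them. We use a version of Gromov's short basis argument [10].

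**Theorem 4.** *Let $x$ be a bounded trajectory or a bounded projection sequence of a quasimonotone operator on $\mathbb R^n$. Then there are $m\ge0$, a homeomorphism $\Phi$ of $\mathbb T^m$ onto its limit set, a vector $\omega\in\mathbb R^m$ with rationally independent coordinates, and a time change $\tau$ such that*
$$|x(t)-\Phi(\tau(t)\omega)|\to0.$$

**proof.** It suffices to show that the group $K$ in Theorem 3 is locally connected. Theorem 2 then applies, and there are finitely many factors because $K$ embeds in $\mathbb R^n$. The cases of a point and of a periodic orbit are clear, so we use the notation of Section 5.

Call $g\in P$, with $\|g\|<r_1$, *$\epsilon$-reducible* if there is a chain $g=g_0,\dots,g_N=1$ with $\|g_i\|\le\|g\|$ and $\|g_ig_{i+1}^{-1}\|<\epsilon$. We claim that, for some $r_3>0$, all elements of size less than $r_3$ are $\epsilon$-reducible for every $\epsilon>0$.

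Let $\mu_\epsilon\ge\epsilon$ be the infimum of the sizes of elements that are not $\epsilon$-reducible. If the claim fails, then $\mu_\epsilon\to0$ as $\epsilon\to0$. Let $v_\epsilon$ be a cluster point of $v(g)$ along a minimizing sequence, so that $|v_\epsilon|=\mu_\epsilon$. By compactness of the unit sphere, there are small $\epsilon,\epsilon'$ such that $\mu_{\epsilon'}<\epsilon$ and the angle between $v_\epsilon$ and $v_{\epsilon'}$ is less than $\pi/3$. Then $|v_\epsilon-v_{\epsilon'}|<\mu_\epsilon$.

By (9), there are $g$, which is not $\epsilon$-reducible, and $f$ with
$$\|f\|<\epsilon,\qquad\|gf^{-1}\|<\mu_\epsilon\le\|g\|.$$
Thus $g_1=gf^{-1}$ is $\epsilon$-reducible. By Lemma 4, $gg_1^{-1}=f$, so $g$ is $\epsilon$-reducible as well. This contradiction proves the claim.

Put $y_0=\gamma(0)$, and let $0<\rho<\min\{r_1,r_3\}$. Since there is no periodic orbit, all orbit segments of duration at most 2 with both ends in $B(y_0,2\rho)$ lie in a ball $B(y_0,\rho')$, where $\rho'\to0$ as $\rho\to0$.

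Let $\gamma(s)\in B(y_0,\rho)$ and $0<\epsilon<\rho$. Take a chain $(g_i)$ for $g=[s,0]$, put $s_i=s_{g_i}$, and choose representatives $h_i$ of $g_ig_{i+1}^{-1}$ with $e(h_i)<\epsilon$. By (8), $[h_i(s_{i+1}),0]=g_i=[s_i,0]$. Therefore
$$|h_i(s_{i+1})-s_i|<2,\qquad|\gamma(h_i(s_{i+1}))-\gamma(s_{i+1})|<\epsilon.$$
Also $|s-s_0|<2$ and $s_N=0$. So $\gamma(s)$ is joined to $y_0$, within the compact set $\Omega\cap\operatorname{cl}B(y_0,\rho')$, by orbit segments and jumps shorter than $\epsilon$.

As $\epsilon$ is arbitrary, both points lie in one component of this compact set. By density of $\gamma$, that component contains $\Omega\cap B(y_0,\rho)$. Hence $y_0$ has arbitrarily small connected neighborhoods. Since $K$ is homogeneous, it is locally connected. ∎

For trajectories, the position of the torus in space is also restricted.

**Lemma 6.** *If $x$ is a trajectory, then every point of $\Omega$ is at distance $d$ from some point of $\Omega$.*

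**proof.** Put $R(y)=\max_{z\in\Omega}|y-z|\ge d/2$. Let $t$ lie outside the null set in (2), and suppose that $\operatorname{dist}(x(t),\Omega)<d/4$ and that $R^2\circ x$ is differentiable at $t$. Its derivative equals $2\langle\dot x(t),x(t)-z\rangle$ for every $z\in\Omega$ farthest from $x(t)$.

Suppose that this derivative is positive. By compactness, there is $0<\epsilon<d/4$ such that $\langle\dot x(t),x(t)-x(s)\rangle>0$ for all large $s$ with $|x(s)-x(t)|>R(x(t))-\epsilon$. By (2), the function $s\mapsto|x(s)-x(t)|$ has nonpositive derivative at almost all such $s$. For large $s$, it therefore cannot cross the level $R(x(t))-\epsilon$ upward. But its lower limit is less than $d/4$ and its upper limit is $R(x(t))$, a contradiction.

Thus $R\circ x$ is eventually non-increasing. Hence $R$ is constant on $\Omega$, and its value there is $d$. ∎

**Theorem 5.** *Let $\Omega$ be the limit set of a bounded trajectory of a quasimonotone operator on $\mathbb R^n$.*

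(i) *The dimension of the torus $\Omega$ is at most $\max\{1,n-2\}$. In particular, for $n\le3$, $\Omega$ is a point or a simple closed curve.*

(ii) *For $n=2$, $\Omega$ is a point or the boundary of a convex body of constant width. Conversely, every such boundary is the range of a periodic trajectory of a quasimonotone operator.*

**proof.** Assume that $\Omega$ is not a point. By Lemma 6, its points are extreme points of $C=\operatorname{co}\Omega$. So $\mathbb T^m$ embeds in the relative boundary of $C$, which is a topological sphere of dimension $l\le n-1$. By invariance of domain, either $m<l$, or the torus is the whole sphere and $m=l=1$. This proves (i).

For $n=2$, it follows that $\Omega$ is the boundary of $C$. If $p\notin C$, then some point of $\Omega$ is interior to $\operatorname{co}(C\cup\{p\})$, and Lemma 6 gives $\operatorname{diam}(C\cup\{p\})>d$. A convex body to which no point can be added without increasing its diameter has constant width, by Meissner's theorem [2].

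Conversely, let $C$ have constant width $d$. Let $x(t)$ be its boundary point with outer normal $u(t)=(\cos t,\sin t)$. Then $dx$ is $u'(t)$ times a nonnegative measure, and $x(t)-x(t+\pi)=d\cdot u(t)$. Hence $x$ is Lipschitz and $\dot x=ru'$ with $0\le r\le d$. The function
$$s\mapsto\langle u'(t),x(s)-x(t)\rangle=\int_t^sr(p)\cos(p-t)\,dp$$
first increases and then decreases on $[t,t+\pi]$, and it vanishes at both ends. So it is nonnegative there.

Put $T(y)=\{-cu'(t):c\ge0,\ x(t)=y\}$. For any $s,t$, one of $s-t$ and $t-s$ lies in $[0,\pi]$ modulo $2\pi$. Hence $T$ satisfies (1), and $x$ is a trajectory of $T$. ∎

## 8. Non-rigid motions on tori

Theorem 5 shows that periodic limiting motions need not be rotations. In this section, we show the same for non-periodic motions. The construction is related to Robertson's generalization of constant width [13].

**Theorem 6.** *For each $n\ge4$, there is a smooth quasimonotone vector field on $\mathbb R^n$ with a trajectory that is dense in a torus of dimension $\lfloor n/2\rfloor$ and is not a reparametrized orbit of a one-parameter group of rigid motions.*

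**proof.** Put $\nu_0(t)=(\cos t,\sin t,0,\dots,0)$ and $p_0=-\nu_0'$. Let $\nu$ be a smooth curve on the unit sphere, sufficiently $C^1$-close to $\nu_0$, with $\nu(t+\pi)=-\nu(t)$. Put
$$D_t=\{y:\langle y,\nu(t)\rangle=0,\ |y-p_0(t)|<1/10\}.$$
For $z\in D_s$ and $|t-s|\le\pi/2$, the number $\langle\nu(t),z\rangle=\int_s^t\langle\nu',z\rangle$ differs from $\sin(s-t)$ by at most $|t-s|/5$. By antiperiodicity, it has the sign of $\sin(s-t)$ for all $s,t$.

Hence the sets $D_t$, with $t$ taken modulo $2\pi$, are disjoint. By the implicit function theorem, they smoothly foliate an open set $U$. For a smooth $\chi\ge0$ with compact support in $U$, define
$$T(y)=\chi(y)\langle\nu'(t),y\rangle\nu(t)\quad(y\in D_t),\qquad T=0\ \text{ outside }U.$$
Since $\langle\nu'(t),y\rangle<0$ on $D_t$, the sign property gives (1). Where $\chi=1$, the equation $-\dot y=T(y)$ is that of parallel transport along $\nu$ on the sphere.

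Let $Q$ be the transport from $0$ to $\pi$, an isometry of $\nu(0)^\perp$. For $\nu=\nu_0$, it is the reflection that reverses $p_0(0)$. Push a short arc of $\nu_0|_{(0,\pi)}$ toward a basis vector $e_j$, $j\ge3$, inside the corresponding 2-sphere. By the Gauss–Bonnet formula, this multiplies $Q$ by a rotation of the plane spanned by $p_0(0)$ and $e_j$, through the signed area enclosed.

By the Euler angle decomposition, a suitable fixed finite product of such rotations maps onto $SO(n-1)$. This map is analytic in the angles, so it has full rank on a dense set. Using disjoint arcs and arbitrarily small pushes, we thus obtain a set of maps $Q$ with nonempty interior. We can therefore choose $Q$, close to the reflection, whose $l=\lfloor n/2\rfloor-1$ rotation angles and $\pi$ are rationally independent. It has a unit eigenvector $p$, close to $p_0(0)$, with $Qp=-p$.

Transport $p+w$, where $w$ is a small vector in the sum of the rotation planes with a nonzero component in each. At time $j\pi$, its position is $(-1)^jp+Q^jw$. So the curve stays in a compact subset of $U$, on which we take $\chi=1$. Its closure is the suspension of the rotation $Q^2$ on $\mathbb T^l$, which is a torus of dimension $l+1$.

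The trajectory is not periodic, but it follows a circular arc wherever $\nu=\nu_0$. An orbit of a one-parameter group of rigid motions that contains a circular arc is a circle, by analyticity. This completes the proof. ∎

**Remark 3.** The bound in Theorem 5(i) is attained for $n=2,3,4$. For $n\ge5$, the largest possible dimension lies between $\lfloor n/2\rfloor$ and $n-2$, and we have not determined it. We have also not decided whether Theorem 5 holds for projection sequences.
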